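\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA}{Theorem A}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\|#1\|_{L^2(\mu)}}

\title{Sharp Convergence Rates\\ for the Regularized Moment-SOS Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Henrion's regularized moment-sum-of-squares (SOS) hierarchy dispenses with the Archimedean property by allowing a residual of $L^2(\mu)$ norm $\eps$ in a certificate of degree $2d$. We determine how its error depends on $d$ and $\eps$. On possibly unbounded sets in $n\ge5$ variables, with $\mu$ Gaussian and an objective of degree $D\ge2$, the worst-case error has exact order $\log^{D/2-1}(1/\eps)\,\log^4d/d$, for $\eps$ ranging from polynomially to exponentially small. For $n\ge2$, a sequence $\eps_d$ gives convergence on every problem if and only if $d^{n/4}\eps_d\to0$ and $\log(1/\eps_d)=d^{o(1)}$. For every Carleman measure we give an explicit sequence and a rate. On compact sets, the certified lower bounds of the penalized hierarchy converge at the rate $\log^4d/d^2$, with neither the Archimedean property nor the Carleman condition, under a mild growth bound on the moments. An example shows that the Carleman condition cannot replace this bound.
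\end{abstract}

The \emph{moment-SOS hierarchy} \cite{L01} approximates the value of the polynomial optimization problem (POP)
\[
p^*:=\inf_{x\in K}p(x),\qquad K:=\{x\in\R^n: g_j(x)\ge0,\ j=1,\dots,m\}\ne\emptyset,
\]
by maximizing $v$ such that $p-v$ belongs to
\[
Q(g)_d:=\Big\{\sum_{j=0}^m s_jg_j:\ s_j\in\Sigma,\ \deg(s_jg_j)\le 2d\Big\}.
\]
Here $g_0:=1$ and $\Sigma$ is the cone of SOS polynomials. By Putinar's theorem \cite{P93}, the hierarchy converges if the quadratic module $Q(g):=\bigcup_dQ(g)_d$ is \emph{Archimedean}, i.e.\ contains $R^2-|x|^2$ for some $R$. Polynomial rates with problem-dependent exponents were obtained in \cite{BM23,HVZ26}. The worst-case Archimedean rate was recently shown in \cite{B26,ZG26} to be
\[
\omega(d):=\frac{\log^4d}{d^2}.
\]

Less is known without the Archimedean property. The approximation theorems of \cite{L06,LN07,L13} are qualitative. Degree bounds exist for perturbed certificates on $K=\R^n$ \cite{KMS26} and for certificates with denominators \cite{MM22}. Henrion \cite{H25} fixes a reference measure $\mu$ and introduces the \emph{regularized} hierarchy
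\begin{equation}\label{eq:reg}
v_d(\eps):=\sup\big\{v:\ p-v-r\in Q(g)_d,\ r\in\R[x]_{2d},\ \nm r\le\eps\big\}.
\end{equation}
Given Bernstein-Markov (BM) constants, i.e.\ numbers $c_{2d}$ with $\sup_K|r|\le c_{2d}\nm r$ on $\R[x]_{2d}$, he also introduces the \emph{penalized} hierarchy of lower bounds
\begin{equation}\label{eq:pen}
\hat v_d:=\sup\big\{v-c_{2d}\nm r:\ p-v-r\in Q(g)_d,\ r\in\R[x]_{2d}\big\}\le p^*.
\end{equation}

The main results \cite[Thms.~7 and 8]{H25} state that $v_d(\eps_d)\to p^*$ whenever $\eps_d\downarrow0$, and that $\hat v_d\to p^*$. They assume that $K$ has non-empty interior, and that $\mu$ satisfies the Carleman condition and has a continuous density bounded away from zero near $K$. No rate is given. In fact both statements need further hypotheses, as we show in Section~\ref{sec:example}. The density theorem behind them reaches the accuracy $\eps_d$ at \emph{some} degree, whereas \eqref{eq:reg} needs it at degree $2d$. The argument of \cite{H25} therefore only covers sequences $\eps_d$ that decrease slowly enough, at an unspecified speed depending on the POP.

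In this paper we replace these statements with quantitative and sharp ones. Sections~\ref{sec:carleman} to \ref{sec:balls} contain the tools, and Section~\ref{sec:density} gives two quantitative density theorems for arbitrary $Q(g)$. In Section~\ref{sec:hierarchy} we prove the following.
\begin{itemize}
\item Every Carleman measure admits an explicit sequence $\eps_d\to0$, independent of the POP, with a bound on $p^*-v_d(\eps_d)$ in terms of partial Carleman sums (Theorem~\ref{thm:carleman}).
\item For the weight $\exp(-\frac12\sum_i|x_i|^\alpha)$, $\alpha>1$, and objectives of degree $D\ge2$, the worst-case error on unbounded sets has order $\log^{(D-2)/\alpha}(1/\eps)\,d^{-2+2/\alpha}\log^4d$ (Theorems~\ref{thm:freud} and \ref{thm:sharp}). The upper and lower bounds match for $n\ge5$, and up to the factor $\log^4d$ for $2\le n\le4$. For the Gaussian we characterize the sequences $\eps_d$ that work for all POPs (Corollary~\ref{cor:iff}).
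\item On compact sets $p^*-\hat v_d=O(\omega(d))$ for a class of measures that includes indeterminate ones (Theorem~\ref{thm:pen}). Thus the loss of the Archimedean property costs nothing in the worst-case rate.
\end{itemize}
Unlike \cite{H25}, we do use a Positivstellensatz. The Archimedean bounds of \cite{B26,ZG26}, quoted below as Theorem~A, are applied to auxiliary problems. Our constants are not explicit.

\section{Carleman Sums}\label{sec:carleman}

Throughout, $\mu$ is a probability measure on $\R^n$ with finite moments. The letters $C,c$ denote positive constants that may change from line to line. They may depend on the polynomial data, on $\mu$ and on fixed parameters, but not on $d,k,R,L$.

\begin{definition}
Let $a_{i,j}:=\|x_i\|_{L^{2j}(\mu)}$, which is nondecreasing in $j$. For $R\ge1$, the \emph{Carleman sum at scale $R$} is
\[
\kappa(d,R):=\min_{1\le i\le n}\ \sum_{j=1}^d\frac{R}{\max\{R,a_{i,j}\}}\ \le\ d .
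\]
\end{definition}

This sum is nondecreasing in $d$ and $R$. The Carleman condition, namely $\sum_j1/a_{i,j}=\infty$ for each $i$, is equivalent to $\kappa(d,1)\to\infty$.

The \emph{Freud measure} of exponent $\alpha>1$ has density proportional to $\exp(-\frac12\sum_i|x_i|^\alpha)$. For $\alpha=2$ it is the standard Gaussian.

\begin{lemma}\label{lem:freud}
For a Freud measure, $\kappa(d,R)\ge\min\{d,cRd^{1-1/\alpha}\}$, $\mu(|x|_\infty>R)\le Ce^{-R^\alpha/4}$, and
\begin{equation}\label{eq:nik}
|r(x)|\le Cd^n\exp\Big(C\sum_i|x_i|^\alpha\Big)\nm r\qquad\text{for all } r\in\R[x]_{2d},\ x\in\R^n .
\end{equation}
\end{lemma}

\begin{proof}
Stirling's formula gives $a_{i,j}\le Cj^{1/\alpha}$, whence the first claim. The second is Markov's inequality for $e^{|x_i|^\alpha/4}$. On the unit cube centered at $x$, the density is at least $c\exp(-C\sum_i|x_i|^\alpha)$. Expanding $r$ in Legendre polynomials on this cube shows that $|r(x)|$ is at most $(2d+1)^n$ times its Lebesgue $L^2$ norm there. This gives \eqref{eq:nik}.
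\end{proof}

\section{Polynomial Approximation}

Let $\|q\|_1$ be the sum of the absolute values of the monomial coefficients of $q$. This norm is submultiplicative. We recall two consequences of Bernstein's inequality on the growth of polynomials. A complex univariate polynomial $P$ of degree at most $d$ satisfies
\begin{equation}\label{eq:bern}
|P(s)|\le(2|s|/T)^d\max_{[-T,T]}|P|\qquad\text{for real } |s|\ge T>0,
\end{equation}
and for a fixed cube $U$ with non-empty interior,
\begin{equation}\label{eq:coef}
\|q\|_1\le C^k\max_U|q|\qquad\text{for } q\in\R[x]_{2k},\ k\ge1 .
\end{equation}

We first construct a cutoff function and approximate it by polynomials. For an integer $M\ge1$ let
\[
\theta(t):=\frac{\sin^2(t/2)}{(t/2)^2},\qquad
\phi:=\sum_{l=M}^{2M}\binom{2M}{l}\theta^l(1-\theta)^{2M-l},\qquad
W(t):=\max\{1,|t|/4\}^{2M}.
\]
As a binomial tail, $\phi$ satisfies $0\le\phi\le1$, $\phi\le(4\theta)^M$ and $1-\phi\le(4(1-\theta))^M$. Since $1-t^2/12\le\theta(t)\le4/t^2$, we get
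\begin{equation}\label{eq:phi}
0\le W\phi\le1\ \text{ on }\R,\qquad 1-\phi\le3^{-M}\ \text{ on }[-1,1].
\end{equation}

The next lemma is a quantitative statement of Denjoy-Carleman type. Related $L^2$ estimates were obtained by complex analysis in \cite{KW25}. We need the weight $W$, and we give a direct construction.

\begin{lemma}\label{lem:cutoff}
There is $c_0\in(0,1]$, depending only on $n$, with the following property. If $1\le M\le c_0\kappa(d,R)$, then for each $i$ there is $\chi_i\in\R[t]$ of degree at most $d/(4n)$ such that
\[
\big\|\big(W\cdot(\chi_i-\phi)\big)(x_i/R)\big\|_{L^{4n}(\mu)}\le3^{-M}.
\]
\end{lemma}

\begin{proof}
Put $t:=x_i/R$, $a_j:=\max\{1,a_{i,j}/R\}$ and $\kappa:=\kappa(d,R)$. Let $I,J$ range over the powers of two in $[1,d/(8n)]$, and put $A_J:=a_{8nJ}$ and $\gamma_J:=J/A_J$. Splitting $\sum_{j\le d}1/a_j$ into the blocks $8nJ\le j<16nJ$ gives $\kappa\le8n+8n\sum_J\gamma_J$.

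\emph{Step 1: selection of scales.} Call $J$ \emph{good} if
\[
J\ge M,\qquad A_J\le e^{J/M},\qquad A_J\le(J/I)^3A_I\ \text{ for all } I<J .
\]
The scales violating the first condition contribute at most $2M$ to $\sum_J\gamma_J$. Those violating the second contribute at most $\sum_JJe^{-J/M}\le2\int_0^\infty e^{-s/M}ds=2M$. A scale violating the third has $\gamma_J<(I/J)^2\gamma_I$ for some $I<J$, so these contribute at most $\frac13\sum_I\gamma_I$. Hence
\[
\Gamma:=\sum_{J\text{ good}}\gamma_J\ \ge\ \frac{\kappa}{12n}-5M\ \ge\ \frac{2eM}{\delta},\qquad\delta:=2^{-17},
\]
if $c_0$ is small enough. From now on $I,J$ range over good scales.

\emph{Step 2: exponentials.} For real $|\xi|\le2M$ let $\xi_J:=\xi\gamma_J/\Gamma$, so that $\sum_J\xi_J=\xi$ and $|\xi_J|\le\delta\gamma_J/e$. The Taylor polynomial $P_J$ of degree $J-1$ of $e^{\mathrm i\xi_Jt}$ satisfies
\[
|P_J(t)-e^{\mathrm i\xi_Jt}|\le|\xi_Jt|^J/J!\le(\delta|t|/A_J)^J .
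\]
The product $P^\xi:=\prod_JP_J$ has degree at most $d/(4n)$. By telescoping,
\[
W(t)\,|P^\xi(t)-e^{\mathrm i\xi t}|\le\sum_JW(t)\,(\delta|t|/A_J)^J\prod_{I<J}\big(1+(|t|/A_I)^I\big).
\]
Fix $J$ and let $z:=\max\{1,|t|/A_J\}$. The first two conditions give $W(t)\le(A_Jz)^{2M}\le2^{3J}z^{2J}$. The third gives
\[
\prod_{I<J}\big(1+(|t|/A_I)^I\big)\le\prod_{I<J}(2zA_J/A_I)^I\le z^J\prod_{l\ge1}2^{(3l+1)2^{-l}J}=2^{7J}z^J .
\]
So the term of index $J$ is at most $2^{-7J}z^{4J}$. Since $A_J\ge\|t\|_{L^{16nJ}(\mu)}$, we have $\|z^{4J}\|_{L^{4n}(\mu)}\le2$. Summing over $J\ge M$ yields
\[
\|W\cdot(P^\xi-e^{\mathrm i\xi t})\|_{L^{4n}(\mu)}\le4\cdot128^{-M}.
\]

\emph{Step 3: superposition.} We have $\theta(t)=\int_{-1}^1(1-|\xi|)e^{\mathrm i\xi t}d\xi$. Hence $\phi(t)=\int e^{\mathrm i\xi t}d\nu(\xi)$ for a signed measure $\nu$ on $[-2M,2M]$ of total variation at most $\sum_l\binom{2M}l2^{2M-l}\le9^M$. Take $\chi_i:=\operatorname{Re}\int P^\xi d\nu(\xi)$. The error is at most $4(9/128)^M\le3^{-M}$.
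\end{proof}

The next lemma goes in the opposite direction. It limits how large a polynomial can be in a gap of the real line.

\begin{lemma}\label{lem:growth}
Fix $\alpha>1$ and $B>0$, and let $1\le R\le d^{1/\alpha}$. If a complex polynomial $q$ of degree at most $d$ satisfies $|q(t)|\le\exp(BR^\alpha|t|^\alpha)$ for real $|t|\ge2$, then $|q(\zeta)|\le\exp(CRd^{1-1/\alpha})$ for complex $|\zeta|\le2$.
\end{lemma}

\begin{proof}
Let $T:=d^{1/\alpha}/R\ge1$, so that $Rd^{1-1/\alpha}=d/T=R^\alpha T^{\alpha-1}\ge1$. Write $q(t)=q_0(t^2)+tq_1(t^2)$, and let $P(s)$ be $q_0(4+s^2)$ or $q_1(4+s^2)$. Then $\deg P\le d$ and $\log|P(s)|\le CR^\alpha(1+|s|^\alpha)$ on $\R$. By \eqref{eq:bern}, $\log|P(s)|\le Cd+d\log(|s|/T)$ for $|s|\ge T$.

For non-real $|z|\le3$, $\log|P(z)|$ is at most the Poisson integral of $\log|P|$ over $\R$. The Poisson kernel is a probability density, bounded by $4/s^2$ for $|s|\ge6$. Therefore
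\[
\log|P(z)|\le CR^\alpha+CR^\alpha\int_1^Ts^{\alpha-2}ds+Cd\int_T^\infty\frac{1+\log(s/T)}{s^2}\,ds\le\frac{Cd}T .
\]
By continuity this holds for all $|z|\le3$. Finally, if $|\zeta|\le2$ then $\zeta^2=4+z^2$ for some $|z|\le3$.
\end{proof}

\section{SOS Certificates on Large Balls}\label{sec:balls}

We quote the following. Part (a) is \cite[Thm.~2.2]{B26} and also follows from \cite[Thm.~1.1]{ZG26}. Part (b) is \cite[Thm.~2.4]{B26}. Both sources are preprints, the first with Lean certificates and the second with written proofs. Part (c) is due to Stengle \cite{S96}.

\begin{theoremA}
\begin{enumerate}
\item[(a)] Let $Q(h)$ be Archimedean, and let $F$ be a polynomial nonnegative on the non-empty set $\{h\ge0\}$. Then $F+C\omega(k)\in Q(h)_k$ for all large $k$.
\item[(b)] Let $h=(y_1,\ y_2,\ y_1y_2y_3+y_3^5,\ 1-|y|^2)$ on $\R^3$. For large $k$, $y_3+\eta\in Q(h)_k$ implies $\eta\ge c\,\omega(k)$.
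\item[(c)] For large $k$, $1-y^2+\eta\in Q((1-y^2)^3)_k$ implies $\eta\ge c/k^2$.
\end{enumerate}
\end{theoremA}

We need to control the multipliers in (a), even when $\{h\ge0\}$ has empty interior.

\begin{lemma}\label{lem:size}
Let $Q(h)\subset\R[z]$ be Archimedean and $F\ge0$ on $\{h\ge0\}$. For large $k$, the polynomial $F+C\omega(k)$ has a certificate in $Q(h)_k$ whose multipliers satisfy $\|s_j\|_1\le C^k$.
\end{lemma}

\begin{proof}
Let $\rho-|z|^2\in Q(h)$ with $\rho>0$, and let $B>|F|+\sum_j|h_j|$ on the ball $|z|^2\le\rho$. With one more variable $w$, the constraints
\[
\rho-|z|^2,\qquad4-w^2,\qquad w^2(w-1),\qquad h_j+Bw
\]
generate an Archimedean module. They force $w=0$ or $1\le w\le2$, so $F+Bw\ge0$ on their feasible set. Apply Theorem~A(a) to $F+Bw$. All constraints are positive on a fixed cube around $(z,w)=(0,3/2)$. Hence all multipliers are bounded on this cube uniformly in $k$, and \eqref{eq:coef} bounds their coefficients. Now set $w=0$ and insert a fixed certificate of $\rho-|z|^2$. This raises the order by a constant, which only changes $C$.
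\end{proof}

Let $P(K)$ be the cone of polynomials nonnegative on $K$. The next lemma gives the dependence of the error on the radius of an added ball constraint.

\begin{lemma}\label{lem:ball}
Let $f\in P(K)$ have degree at most $D$, and fix an integer $N\ge1$. For all large $k$ and all $1\le R\le k^N$,
\[
f+CR^D\omega(k)=q+\tau\cdot(R^2-|x|^2)
\]
with $q\in Q(g)_{2k}$, $\tau\in\Sigma$, $\deg\tau\le4k$ and $\|\tau\|_1\le\|\tau(R\,\cdot)\|_1\le C^k$.
\end{lemma}

\begin{proof}
We make the radius a variable. For $(u,s)\in\R^n\times\R$ define the polynomials
\[
F:=s^{2ND}f(u/s^{2N}),\qquad G_j:=s^{2N\deg g_j}g_j(u/s^{2N}),
\]
and let $h:=(1-|u|^2,\ s(1-s),\ G_1,\dots,G_m)$. The module $Q(h)$ is Archimedean because $1-s^2=(1-s)^2+2s(1-s)$. At points of $\{h\ge0\}$ with $s>0$ we have $F\ge0$, although this may fail for $s=0$. It follows that $sF\ge0$ on $\{h\ge0\}$, and that $F\ge0$ on $\{h\ge0,\ F+s\ge0\}$. Lemma~\ref{lem:size} gives
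\begin{equation}\label{eq:two}
sF+C\omega(k)\in Q(h)_k,\qquad F+C\omega(k)\in Q(h,F+s)_k,
\end{equation}
with multipliers of norm at most $C^k$.

Fix $s:=R^{-1/(2N)}\in[k^{-1/2},1]$. This substitution does not increase coefficient norms, and it turns $s(1-s)$ into a nonnegative constant. For large $k$ we have $C\omega(k)\le1/k\le s^2$. So the identity
\[
F+s=s^{-1}\big(sF+C\omega(k)\big)+s^{-1}\big(s^2-C\omega(k)\big)
\]
and the first certificate in \eqref{eq:two} eliminate the generator $F+s$ from the second. We obtain $F+C\omega(k)\in Q(1-|u|^2,G)_{2k}$ in the variables $u$, with multipliers of norm at most $C^k$. Substitute $u=x/R$ and multiply by $R^D\le k^{ND}$. Then $F$ becomes $f$, and each $G_j$ becomes a positive multiple of $g_j$.
\end{proof}

In the spirit of \cite{LN07}, we will trade the ball constraint for a perturbation of high degree, using
\begin{equation}\label{eq:pert}
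R^2-|x|^2+R^2(|x|/R)^{2j}\in\Sigma\qquad(j\ge1).
\end{equation}
Indeed, $1-t+t^j\ge0$ for $t\ge0$, so it equals $\sigma_0(t)+t\sigma_1(t)$ with $\sigma_0,\sigma_1$ SOS. Now take $t=|x|^2/R^2$.

For the lower bounds we use a standard way of absorbing small residuals, see e.g.\ \cite{GKV25}.

\begin{lemma}\label{lem:absorb}
Suppose that $1-y_i^2\in Q(h)$ for $i=1,\dots,l$. For large $k$, every $\rho\in\R[y_1,\dots,y_l]_k$ satisfies $\rho+Ck^l\max_{[-1,1]^l}|\rho|\in Q(h)_{2k}$.
\end{lemma}

\begin{proof}
The expansion of $\rho$ in tensor Chebyshev polynomials $T_\beta$ has at most $(k+1)^l$ coefficients, each bounded by $2^l\max_{[-1,1]^l}|\rho|$. Moreover $1\pm T_\beta\in Q(h)_{2k}$ for $|\beta|\le k$, because
\[
2(1\pm T_\beta)=(1\pm T_\beta)^2+\sum_i(1-y_i^2)\,U_{\beta_i-1}(y_i)^2\prod_{j<i}T_{\beta_j}(y_j)^2 .
\]
Here $U_j$ are the Chebyshev polynomials of the second kind and $U_{-1}=0$.
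\end{proof}

\section{Quadratic Module Density}\label{sec:density}

By \cite[Thm.~5]{H25}, $Q(g)$ is $L^2(\mu)$ dense in $P(K)$ under the Carleman condition. Here is a quantitative version.

\begin{theorem}\label{thm:density}
Let $f\in P(K)$ have degree at most $D$. Whenever $\kappa:=\kappa(d,R)\ge C$ and $1\le R\le\kappa$, there is $q\in Q(g)_d$ with
\begin{equation}\label{eq:density}
\nm{f+CR^D\omega(\kappa)-q}\le C\Big(\mu(|x|_\infty>R)^{1/4}+e^{-c\kappa}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $k:=\lfloor c_0\kappa/4\rfloor$ and $M:=2k$, with $c_0$ from Lemma~\ref{lem:cutoff}.

\emph{Step 1: a perturbed certificate.} Let $C_1\ge1$ be the constant of Lemma~\ref{lem:ball} for $N=2$, and put $\rho:=\sqrt{96nC_1}\,R$. For large $\kappa$ we have $\rho\le k^2$ and $\rho^2\le2^k$. Lemma~\ref{lem:ball} with radius $\rho$ and \eqref{eq:pert} with $j=k$ give
\[
f+\eta+E\in Q(g)_{3k},\qquad\eta:=C_1\rho^D\omega(k),\qquad E:=\tau\rho^2(|x|/\rho)^{2k}.
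\]
Let $z:=\max\{1,|x|_\infty/(4R)\}$. Then $\tau(x)\le C_1^kz^{4k}$ and $|x|^2/\rho^2\le z^2/(6C_1)$. Hence $0\le E\le3^{-k}z^{6k}$.

\emph{Step 2: the cutoff.} Put
\[
\Phi:=\prod_i\phi(x_i/R),\qquad X:=\prod_i\chi_i(x_i/R),\qquad V:=\prod_iW(x_i/R)\ \ge z^{4k}.
\]
By \eqref{eq:phi}, $0\le V\Phi\le1$. Lemma~\ref{lem:cutoff}, telescoping and H\"older's inequality give $\|VX\|_{L^4(\mu)}\le2^n$ and $\|V(X-\Phi)\|_{L^4(\mu)}\le n2^{n-1}3^{-M}$. Therefore
\begin{equation}\label{eq:X}
\nm{V^2(X^2-\Phi^2)}\le C3^{-M}.
\end{equation}
Since $\deg X\le d/4$ and $3k\le3d/4$, the polynomial $q:=X^2(f+\eta+E)$ lies in $Q(g)_d$.

\emph{Step 3: the residual.} Write
\[
f+\eta-q=(1-\Phi^2)(f+\eta)-\Phi^2E+(\Phi^2-X^2)(f+\eta+E).
\]
We have $E\le3^{-k}V^2$ and $|f+\eta|\le C\max\{R,|x|_\infty\}^D\le CR^DV^2$. Where $|x|_\infty\le R$, the first term has modulus at most $CR^D3^{-M}$ by \eqref{eq:phi}. Elsewhere its modulus is at most $C|x|^D$, which by Cauchy-Schwarz contributes at most $C\mu(|x|_\infty>R)^{1/4}$ to the norm. The second term has modulus at most $3^{-k}$. The third has norm at most $CR^D3^{-M}$ by \eqref{eq:X}.

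Finally, $R^D3^{-k}\le Ce^{-c\kappa}$ and $\eta\le CR^D\omega(\kappa)$. Adding a nonnegative constant to $q$ gives \eqref{eq:density}.
\end{proof}

On compact sets the residual can be made superexponentially small, and no measure is involved.

\begin{theorem}\label{thm:compact}
Let $K$ be compact, $f\in P(K)$ and $A>0$. For all large $d$ there is $r\in\R[x]_{2d}$ with
\[
f+C\omega(d)-r\in Q(g)_d,\qquad\|r\|_1\le d^{-Ad}.
\]
\end{theorem}

\begin{proof}
Let $K\subset\{|x|\le\rho\}$ with $\rho\ge1$, and fix an integer $N>2A$. Put $k:=\lfloor d/(4N+4)\rfloor$ and $R_i^2:=2\rho^2k^i$ for $i=0,\dots,N$. For large $d$ we have $R_N\le k^N$.

For $i\ge1$, apply Lemma~\ref{lem:ball} to $\rho^2-|x|^2$ with radius $R_i$. For large $k$,
\[
\rho^2+CR_i^2\omega(k)\le\rho^2+R_i^2/(2k)\le R_{i-1}^2 .
\]
Apply the lemma also to $f$ with radius $R_0$. After adding nonnegative constants we obtain
\[
f+C\omega(d)=q_0+\tau_0\cdot(R_0^2-|x|^2),\qquad R_{i-1}^2-|x|^2=q_i+\tau_i\cdot(R_i^2-|x|^2),
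\]
with $q_i\in Q(g)_{2k}$, $\tau_i\in\Sigma$, $\deg\tau_i\le4k$ and $\|\tau_i\|_1\le C^k$. Substituting each identity in the previous one gives
\[
f+C\omega(d)=q+\tau\cdot(R_N^2-|x|^2),\qquad\tau:=\tau_0\cdots\tau_N,
\]
where $q\in Q(g)_d$, $\deg\tau\le d$ and $\|\tau\|_1\le C^d$.

Let $j:=\lfloor d/2\rfloor$ and $r:=-\tau R_N^{2-2j}|x|^{2j}$. By \eqref{eq:pert}, $f+C\omega(d)-r\in Q(g)_d$. Moreover $\|r\|_1\le C^dn^jk^{-N(j-1)}=\exp(-\frac N2d\log d+O(d))$, which is at most $d^{-Ad}$ for large $d$.
\end{proof}

\section{The regularized moment-SOS hierarchy}\label{sec:hierarchy}

The value $v_d(\eps)$ is nondecreasing in $\eps$, with $\sup\emptyset=-\infty$. Every pair $(v,r)$ with $p-v-r\in Q(g)_d$ satisfies
\begin{equation}\label{eq:upper}
v\le p(x)-r(x)\qquad\text{for all }x\in K .
\end{equation}

\subsection{Convergence}

\begin{theorem}\label{thm:carleman}
Let $\mu$ satisfy the Carleman condition. Put $\kappa_d:=\kappa(d,1)$ and
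\[
\bar\eps_d:=\mu(|x|_\infty>\log\kappa_d)^{1/8}+e^{-\sqrt{\kappa_d}},
\]
so that $\bar\eps_d\to0$. Let $\eps_d\ge\bar\eps_d$. Every POP with $p^*>-\infty$ and $\deg p\le D$ satisfies, for large $d$,
\[
p^*-v_d(\eps_d)\le C\,\frac{\log^{D+4}\kappa_d}{\kappa_d^2}.
\]
If in addition $\eps_d\to0$ and every non-empty relatively open subset of $K$ has positive measure, then $v_d(\eps_d)\to p^*$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:density} to $f=p-p^*$ with $R=\log\kappa_d$. Since $\kappa(d,R)\ge\kappa_d\to\infty$, for large $d$ the right-hand side of \eqref{eq:density} is at most $\bar\eps_d$, and $\omega(\kappa(d,R))\le\omega(\kappa_d)$. This proves the estimate.

The upper limit is obtained as in \cite{H25}. If $v\ge p^*+2\gamma$ is feasible, with $\gamma>0$, then \eqref{eq:upper} gives $r\le-\gamma$ on $U:=\{x\in K:p(x)<p^*+\gamma\}$. Hence $\eps_d\ge\gamma\mu(U)^{1/2}$, which fails for large $d$.
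\end{proof}

For Freud measures no regularity of $K$ is needed.

\begin{theorem}\label{thm:freud}
Let $\mu$ be the Freud measure of exponent $\alpha>1$. Every POP with $p^*>-\infty$ and $\deg p\le D$ satisfies, for large $d$ and $1\le L\le cd$,
\begin{equation}\label{eq:rate}
p^*-v_d(e^{-L})\le C\,L^{(D-2)/\alpha}\,\frac{\log^4d}{d^{2-2/\alpha}} .
\end{equation}
If the infimum is attained, then also $v_d(e^{-L})-p^*\le Cd^ne^{-L}$.
\end{theorem}

\begin{proof}
Let $R:=BL^{1/\alpha}$ with a constant $B\ge1$. If $L/d$ is small enough in terms of $B$, Lemma~\ref{lem:freud} gives
\[
d\ge\kappa(d,R)\ge cRd^{1-1/\alpha}\ge cBL,
\]
with $c$ independent of $B$. For large $d$, Theorem~\ref{thm:density} thus applies to $p-p^*$. The right-hand side of \eqref{eq:density} is at most $C(e^{-B^\alpha L/16}+e^{-cBL})$, and we fix $B$ so that this is at most $e^{-L}$ for all $L\ge1$. Since $R^D\omega(\kappa)\le CR^{D-2}d^{-2+2/\alpha}\log^4d$, we get \eqref{eq:rate}. The last claim follows from \eqref{eq:upper} and \eqref{eq:nik} at a minimizer.
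\end{proof}

\begin{remark}
For the Gaussian and $\eps_d=d^{-n-1}$, every POP whose infimum is attained satisfies $|v_d(\eps_d)-p^*|=O(d^{-1}\log^{3+D/2}d)$. With one more variable we can instead minimize $x_0$ subject to $x_0\ge p(x)$, $x\in K$. Then $D=1$, and the choice $L=d/\log d$ improves the error to $O(d^{-3/2}\log^{9/2}d)$.
\end{remark}

\subsection{Sharpness}

\begin{theorem}\label{thm:sharp}
Let $\mu$ be the Freud measure of exponent $\alpha>1$ on $\R^n$, and let $D\ge2$. If $n\ge5$, there is a POP with $\deg p=D$ and attained infimum such that, for large $d$ and $(2n+14)\log d\le L\le d$,
\[
p^*-v_d(e^{-L})\ge c\,L^{(D-2)/\alpha}\,\frac{\log^4d}{d^{2-2/\alpha}} .
\]
If $2\le n\le4$, the same holds without the factor $\log^4d$.
\end{theorem}

We embed dilated copies of a hard Archimedean problem in a large unbounded set. This set restricts the growth of the multipliers, so they can be truncated to a much lower degree. The truncation of analytic squares in Step~3 is the device of \cite[Sec.~3]{ZG26}, used here for a lower bound.

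\begin{proof}
\emph{Step 1: the POP.} We define polynomials $f,h$ of $y\in\R^l$, polynomials $F,H$ of $u\in\R^{n-1}$, and a map $\Psi:y\mapsto u$. Unused coordinates of $u$ are unconstrained, and $\Psi$ sets them to zero.

If $n\ge5$, let $l=3$, $f:=y_3/4$, let $h$ be as in Theorem~A(b), and put $\omega_*:=\omega$. With $\bar h_j(u):=h_j(u_3,u_4,4(u_2^2-1))$, let
\begin{gather*}
F:=u_1^2+u_2^2-1,\qquad H:=\Big(u_1^2(u_1^2-1),\ \big(\bar h_j+u_1^2(2+\bar h_j^2)\big)_{j=1}^4\Big),\\
\Psi(y):=\big(0,\sqrt{1+f(y)},y_1,y_2\big).
\end{gather*}
If $n\le4$, let $l=1$, $f:=(1-4y^2)/34$, $h:=f^3$, $\omega_*(k):=k^{-2}$, and
\[
F:=u_1^2-1,\qquad H:=F^3,\qquad\Psi(y):=\sqrt{1+f(y)}.
\]
In both cases the following hold.
\begin{enumerate}
\item[(i)] For large $k$, $f+\eta\in Q(h)_k$ implies $\eta\ge c\,\omega_*(k)$, by Theorem~A(b,c). Also $1-y_i^2\in Q(h)$. In the second case this follows from $4-s^2=(2s^3-3s)^2+2s^2+4(1-s^2)^3$ with $s=2y$.
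\item[(ii)] The minimum of $F$ on $\{H\ge0\}$ is $0$. In the first case, note that either $|u_1|\ge1$, or $u_1=0$ and $\bar h\ge0$, which forces $u_2^2\ge1$. Moreover $H_j(u)\ge1$ whenever $|u_1|\ge2$.
\item[(iii)] The map $\Psi$ is holomorphic near the closed polydisc of radius $2$, maps it into the closed polydisc of radius $2$, and has real Taylor coefficients. We have $F\circ\Psi=f$, and each $H_j\circ\Psi$ is zero or a component of $h$.
\end{enumerate}
In the variables $x=(t,u)$, let $p:=t^DF(u/t)$, and let $g$ consist of $t-1$ and the polynomials $t^{\deg H_j}H_j(u/t)$. By (ii), $p^*=0$ and it is attained.

\emph{Step 2: growth of the multipliers.} Let $R:=(c_1L)^{1/\alpha}$ with a small constant $c_1\le1$, and let $\lambda:=Rd^{1-1/\alpha}$. For large $d$ we have $1\le R\le d^{1/\alpha}$, so $\max\{R^\alpha,d^{1-1/\alpha}\}\le\lambda\le d$.

Suppose that $v_d(e^{-L})>-R^D\eta$ for some $0<\eta\le1$. Then $v=-R^D\eta$ is feasible in \eqref{eq:reg}. Evaluate its certificate at $x=(R,Ru)$ and divide by $R^D$. With $H_0:=1$ this gives
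\begin{equation}\label{eq:slice}
F+\eta=\rho+\sum_{j,\iota}q_{j\iota}^2H_j,
\end{equation}
with at most $Cd^n$ polynomials $q_{j\iota}$ of degree at most $d$. By \eqref{eq:nik},
\[
|\rho(u)|\le Cd^ne^{-L}\exp\Big(CR^\alpha\big(1+\textstyle\sum_i|u_i|^\alpha\big)\Big),
\]
with $C$ independent of $c_1$. Fix $c_1$ so that $|\rho|\le Cd^ne^{-L/2}$ on $[-2,2]^{n-1}$.

For real $u$ with $|u_1|\ge2$, (ii) and \eqref{eq:slice} give
\[
q_{j\iota}(u)^2\le F(u)+1+|\rho(u)|\le Cd^n\exp\Big(CR^\alpha\big(1+\textstyle\sum_i|u_i|^\alpha\big)\Big).
\]
Apply Lemma~\ref{lem:growth} to one variable at a time, dividing by the factors that do not depend on this variable. We get $|q_{j\iota}|\le e^{C\lambda}$ on the complex polydisc of radius $2$.

\emph{Step 3: truncation.} Let $\tilde q_{j\iota}$ be the Taylor polynomial of $q_{j\iota}\circ\Psi$ of total degree $k$. For $y\in[-1,1]^l$, Cauchy's estimates for $\zeta\mapsto q_{j\iota}(\Psi(\zeta y))$ on $|\zeta|\le2$ bound the truncation error by $e^{C\lambda}2^{-k}$. Take $k:=\lceil C_2\lambda\rceil$ with $C_2$ large, and compose \eqref{eq:slice} with $\Psi$. By (iii),
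\[
\tilde\rho:=f+\eta-\sum_{j,\iota}\tilde q_{j\iota}^2\,(H_j\circ\Psi)
\]
is a polynomial of degree at most $3k$, and on $[-1,1]^l$ it satisfies
\[
|\tilde\rho|\le Cd^n(e^{-L/2}+e^{-\lambda})\le Cd^{-7}.
\]
Since $k\le Cd$ and $l\le3$, Lemma~\ref{lem:absorb} gives $f+\eta+Cd^{-4}\in Q(h)_{6k}$. As $\omega_*(\lambda)\ge d^{-2}$, property (i) yields $\eta\ge c_2\,\omega_*(\lambda)$ for large $d$, with $c_2>0$ independent of $\eta$.

The supposition of Step~2 is therefore false for $\eta=\frac12c_2\,\omega_*(\lambda)$. Hence
\[
p^*-v_d(e^{-L})\ge\tfrac12c_2R^D\omega_*(\lambda).
\]
This is the claim, because $\log\lambda\ge(1-1/\alpha)\log d$.
\end{proof}

\begin{corollary}\label{cor:iff}
Let $\mu$ be the standard Gaussian on $\R^n$, $n\ge2$, and let $\eps_d>0$. Then $v_d(\eps_d)\to p^*$ for every POP in $n$ variables if and only if
\[
d^{n/4}\eps_d\to0\qquad\text{and}\qquad d^{-\gamma}\log(1/\eps_d)\to0\ \text{ for every }\gamma>0 .
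\]
\end{corollary}

\begin{proof}
Mehler's formula for the orthonormal Hermite polynomials $b_\beta$ reads
\[
\sum_\beta s^{|\beta|}b_\beta(x)^2=(1-s^2)^{-n/2}\exp\big(s|x|^2/(1+s)\big),\qquad|s|<1 .
\]
Taking $s=1-1/d$, and separately comparing coefficients at $x=0$, we get
\begin{equation}\label{eq:mehler}
\sum_{|\beta|\le2d}b_\beta(x)^2\le Cd^{n/2}e^{|x|^2/2},\qquad\sum_{|\beta|\le d}b_\beta(0)^2\ge cd^{n/2}.
\end{equation}

\emph{Sufficiency.} By \eqref{eq:upper} and \eqref{eq:mehler}, $v_d(\eps_d)\le p(x)+Ce^{|x|^2/4}d^{n/4}\eps_d$ for each $x\in K$. Hence $\limsup v_d(\eps_d)\le p^*$. If $p^*>-\infty$, Theorem~\ref{thm:freud} gives $\liminf v_d(\eps_d)\ge p^*$.

\emph{Necessity.} As in \cite[Sec.~6.2]{H25}, consider $K=\{0\}$, here with $p=0$ and $g=(\pm x_i)_i$. By \eqref{eq:mehler} there is $r\in\R[x]_d$ with $\nm r=\eps_d$ and $-r(0)\ge cd^{n/4}\eps_d$. Write $r(0)-r=\sum_ix_ir_i$ with $\deg r_i<d$. Since $4r_i=(r_i+1)^2-(r_i-1)^2$, we have $r(0)-r\in Q(g)_d$. Thus $v_d(\eps_d)\ge cd^{n/4}\eps_d$, and the first condition is necessary.

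If the first condition holds and the second fails, then $\eps_d\le\exp(-d^\gamma)$ infinitely often for some $\gamma\in(0,1)$. For the POP of Theorem~\ref{thm:sharp} with $D>2+2/\gamma$, we get $v_d(\eps_d)\to-\infty$ along these orders.
\end{proof}

\subsection{Lower bounds on compact sets}

\begin{theorem}\label{thm:pen}
Let $K$ be compact. Suppose that, for some $A>0$ and all large $j$ and $d$, the moments and the BM constants satisfy
\begin{equation}\label{eq:growth}
\max_ia_{i,j}\le j^A,\qquad c_{2d}\le d^{Ad}.
\end{equation}
Then for all large $d$ and all $\eps\ge d^{-Ad}$,
\[
0\le p^*-\hat v_d\le C\frac{\log^4d}{d^2},\qquad -c_{2d}\,\eps\le p^*-v_d(\eps)\le C\frac{\log^4d}{d^2}.
\]
In particular, the certified lower bounds $\max_{k\le d}\hat v_k$ increase to $p^*$ at the rate $O(\log^4d/d^2)$.
\end{theorem}

\begin{proof}
The left inequalities follow from \eqref{eq:upper}. For $|\beta|\le2d$, H\"older's inequality gives $\nm{x^\beta}\le(2d)^{2Ad}$. Apply Theorem~\ref{thm:compact} to $p-p^*$ with $3A+1$ in place of $A$. For large $d$ its residual satisfies
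\[
\nm r\le(2d)^{2Ad}d^{-(3A+1)d}\le d^{-Ad-2}.
\]
So $v=p^*-C\omega(d)$ is feasible in \eqref{eq:reg}, and its penalty in \eqref{eq:pen} is at most $d^{-2}$.
\end{proof}

\begin{remark}
The first condition in \eqref{eq:growth} holds if $\int\exp(|x|^\gamma)\,d\mu<\infty$ for some $\gamma>0$. This includes the indeterminate measure with density proportional to $\exp(-\sum_i|x_i|^{1/2})$. The second condition holds for the best BM constants whenever $\mu$ dominates a positive multiple of the Lebesgue measure on some cube. Indeed, the Legendre estimate in the proof of Lemma~\ref{lem:freud} and \eqref{eq:coef} then give $c_{2d}\le C^d$.
\end{remark}

\begin{remark}
The rate cannot be improved under \eqref{eq:growth}. Take $p=y_3$ and $g=h$ from Theorem~A(b), $\mu$ uniform on $[-1,1]^3$, and $c_{2d}=d^7$ for large $d$. If $p-v-r\in Q(g)_d$, then Lemma~\ref{lem:absorb} gives $p-v+Cd^6\nm r\in Q(g)_{4d}$. Hence $\hat v_d\le-c\,\omega(d)$, whereas $p^*=0$.
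\end{remark}

\section{Example: Prestel and Delzell}\label{sec:example}

By Theorem~\ref{thm:pen}, the Carleman condition is not necessary for $\hat v_d\to p^*$. We now show that it is not sufficient either, even with the best BM constants. We start from the POP of \cite[Sec.~6.4]{H25}, based on \cite[Ex.~6.3.1]{PD01}:
\[
g=\big(x_1-\tfrac12,\ x_2-\tfrac12,\ 1-x_1x_2\big),\qquad p=\tfrac{17}4-x_1^2-x_2^2,\qquad p^*=0 .
\]

\emph{Step 1: a separating functional.} We use the classical stability argument \cite{PS01}. In the graded lexicographic order, the leading exponents of $s_0,s_1g_1,s_2g_2,s_3g_3$ are distinct modulo $2$, so the leading terms cannot cancel. Hence $p+1\notin Q(g)$, since its leading term is $-x_1^2$. Also $Q(g)\cap\R[x]_{2d}=Q(g)_d$, and this cone is closed because $K$ has non-empty interior.

We can therefore choose $\delta_\beta>0$, by induction on $d$, so that the compact boxes
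\[
p+1+\Big\{\sum_{|\beta|\le2d}t_\beta x^\beta:\ |t_\beta|\le\delta_\beta\Big\}
\]
miss $Q(g)$. Their union is convex and has $p+1$ as an algebraic interior point. Separation gives a linear functional $\ell$ on $\R[x_1,x_2]$, nonnegative on $Q(g)$, with $\ell(p+1)<0$. By Cauchy-Schwarz $\ell(1)>0$, and we normalize $\ell(1)=1$.

\emph{Step 2: the measure.} Let $\nu_0$ be a probability measure on $\R^2$ with a continuous compactly supported density that is positive on $[0,3]^2$. Given compactly supported $\nu_0,\dots,\nu_{k-1}$, choose $J_k>J_{k-1}$, with $J_0:=0$, such that
\begin{equation}\label{eq:Jk}
\sum_{j=1}^{J_k}\Big(1+\int|x|^{2j}\,d(\nu_0+\dots+\nu_{k-1})\Big)^{-1/(2j)}\ge k .
\end{equation}
Let $B_k$ be the norm of $\ell$ on $\R[x]_{J_k}\subset L^2(\nu_0)$, and choose $d_k\ge J_k$ with $\log d_k\ge2(B_k+1)$. Let $\nu_k$ be $T^{-2J_k-1}$ times the image of $\nu_0$ under $x\mapsto Tx$, where $T\ge1$.

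For $q\in\R[x]_{2d_k}$, let $q_+$ collect the terms of degree greater than $J_k$. By equivalence of norms in finite dimension, there is $C_k$, independent of $T$ and $q$, with
\[
|\ell(q)|\le B_k\|q\|_{L^2(\nu_0)}+C_k\|q_+\|_1,\qquad T^{1/2}\|q_+\|_1\le C_k\|q\|_{L^2(\nu_k)} .
\]
Choose $T\ge C_k^4$ so large that the density of $\nu_k$ and the integrals $\int|x|^{2j}d\nu_k$, $0\le j\le J_k$, are all at most $2^{-k}$.

Then $\sum_{k\ge0}\nu_k$ has a continuous density, finite moments and mass in $[1,2]$. By \eqref{eq:Jk} it satisfies the Carleman condition. Its normalization $\nu$ does too, and
\begin{equation}\label{eq:ell}
|\ell(q)|\le(\log d_k)\,\|q\|_{L^2(\nu)}\qquad\text{for all }q\in\R[x]_{2d_k}.
\end{equation}

\emph{Step 3: failure of convergence.} Add a variable $x_3$ and the constraint $1-x_3^2\ge0$. Let $\mu$ be the product of $\nu$ with the standard Gaussian. Then Assumptions 1 and 2 of \cite{H25} hold. Testing on polynomials in $x_3$ and using \eqref{eq:mehler} in one variable shows that all BM constants satisfy $c_{2d}\ge cd^{1/4}$.

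The functional $q\mapsto\ell(\frac12\int_{-1}^1q\,dx_3)$ is nonnegative on the enlarged quadratic module, as one sees by Gauss quadrature. By \eqref{eq:ell}, its $L^2(\mu)$ norm on $\R[x]_{2d_k}$ is at most $C\log d_k$. Applying it to a certificate of order $d=d_k$ gives $v\le-1+C(\log d)\nm r$. Consequently, for infinitely many $d$,
\[
\hat v_d\le p^*-1\qquad\text{and}\qquad v_d\big(1/\log^2d\big)\le p^*-\tfrac12 .
\]
So some restriction on $\eps_d$, as in Theorem~\ref{thm:carleman}, and some restriction on the moments, as in Theorem~\ref{thm:pen}, are both needed.

\end{document}
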